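# Covariance Screening Characterizes the Graphical Lasso Among Regular Convex Losses

Claude

*Autonomous unpublished manuscript*

A node is unconnected in the graphical lasso solution whenever its empirical covariances with the other nodes are at most the tuning parameter $\lambda$ in absolute value. We ask whether this check survives when the Gaussian likelihood is replaced by another loss. We consider all losses, defined in every dimension $p$, that are affine in the empirical covariance matrix, smooth, convex, Fisher consistent, symmetric in the features, and additive over diagonal blocks. Pseudolikelihood and score matching are examples. We prove that either the loss is equivalent to the Gaussian likelihood or, for all large $p$ and small $\lambda$, no threshold above $C\lambda/\sqrt p$ is safe. Here $C$ depends only on the loss, and we construct a loss that attains this rate. For correlation matrices the bound becomes $C\lambda\max(\lambda,p^{-1/2})$. Neighborhood selection lies outside the class; on correlation matrices with $p\ge4$, its critical threshold is asymptotic to $4\lambda^2$ as $\lambda\to0$.

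**Key Words:** Inverse covariance estimation; $\ell_1$ penalty; Matrix convexity; Pseudolikelihood; Safe screening; Score matching.

## 1. INTRODUCTION

Estimating a sparse inverse covariance matrix is a standard way to learn a network among $p$ features. Given an $n\times p$ data matrix $X$ with empirical covariance matrix $S=X^TX/n$, many estimators minimize

$$L(\Theta;S)+\lambda\|\Theta\|_1 \tag{1.1}$$

over positive definite matrices $\Theta$. The *graphical lasso* (Yuan and Lin 2007; Friedman, Hastie, and Tibshirani 2008) uses the loss

$$L_G(\Theta;S)=\operatorname{tr}(S\Theta)-\log\det\Theta. \tag{1.2}$$

Other losses avoid the determinant. They include the pseudolikelihood (Besag 1975) and the score matching, or D-trace, loss (Hyvärinen 2005; Zhang and Zou 2014).

The loss (1.2) has a computational advantage of its own. Banerjee, El Ghaoui, and d'Aspremont (2008) showed that node $i$ can be discarded if $|S_{ij}|\le\lambda$ for all $j\ne i$. Witten, Friedman, and Simon (2011) and Mazumder and Hastie (2012) showed that thresholding $S$ at $\lambda$ gives exactly the connected components of the solution. In the sparser simulations of Witten, Friedman, and Simon (2011), this made the graphical lasso much faster than neighborhood selection (Meinshausen and Bühlmann 2006), an approximation to it that was run without screening. It is natural to ask whether the competing losses can be screened in the same way, perhaps at a somewhat smaller threshold.

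Screening has been extended to joint estimation of several networks (Danaher, Wang, and Witten 2014) and to the Ising likelihood (Kuang, Geng, and Page 2017). The latter authors also discuss its use with node-wise and pseudolikelihood fits. The closest work to ours is that of Vu (2018), who derived the sufficiency of thresholding from sign symmetry for a broad class of estimators. In that class the data enter the loss through a linear term $\pm\operatorname{tr}(S\Theta)$, so its only smooth, Fisher consistent loss for the inverse covariance matrix is (1.2). For a pseudolikelihood estimator, Ali et al. (2017) used the strong rules of Tibshirani et al. (2012), which can make mistakes. We know of no earlier result that determines which losses admit a safe threshold proportional to $\lambda$.

Here we answer this question for the *regular* losses of Section 2. These are affine in $S$, smooth, convex, Fisher consistent, symmetric in the features, and additive over blocks. Unless such a loss is equivalent to (1.2), its safe thresholds are $O(\lambda/\sqrt p)$ for large $p$ and small $\lambda$, and this rate is attained. Thus no regular loss has a rate between $\lambda$ and $\lambda/\sqrt p$. The bound concerns the removal of single nodes, which is Algorithm 1 of Witten, Friedman, and Simon (2011). It therefore also limits the splitting into blocks in their Algorithm 2.

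We derive the properties of regular losses in Section 2 and prove the bound in Section 3. Section 4 gives a loss that attains it and treats neighborhood selection. Section 5 contains the discussion.

## 2. REGULAR LOSSES

For symmetric matrices we write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A\oplus B$ for the block diagonal matrix with blocks $A$ and $B$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $a\vee b=ab^T+ba^T$. We penalize the diagonal in (1.1). All proofs also apply when it is unpenalized, on setting the diagonal of each subgradient $\Gamma$ below to zero.

Suppose that for every $p\ge1$ we are given a loss

$$L(\Theta;S)=\langle S,\phi(\Theta)\rangle+\psi(\Theta), \tag{2.1}$$

where the symmetric matrix $\phi(\Theta)$ and the scalar $\psi(\Theta)$ are twice continuously differentiable on $\Theta\succ0$. Thus $L$ is the average of $x^T\phi(\Theta)x+\psi(\Theta)$ over the observations $x$. We call $L$ *regular* if the following conditions hold.

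- **(A1) Convexity.** For every $S\succeq0$, the function $L(\cdot\,;S)$ is convex.
- **(A2) Fisher consistency.** For every $S\succ0$, its unique minimizer is $S^{-1}$.
- **(A3) Symmetry and additivity.** Relabeling the features leaves $L$ unchanged. Moreover, $L(\Theta_1\oplus\Theta_2;S)=L(\Theta_1;S_1)+L(\Theta_2;S_2)$, where $S_1$ and $S_2$ are the corresponding diagonal blocks of $S$.

Additivity is the property behind Theorem 1 of Witten, Friedman, and Simon (2011): it allows known blocks to be fitted separately. The losses below are regular, as are their positive combinations. In the table, $D$ is the diagonal part of $\Theta$.

| Loss | $\phi(\Theta)$ | $\psi(\Theta)$ |
|---|---|---|
| Likelihood | $\Theta$ | $-\log\det\Theta$ |
| Pseudolikelihood | $\Theta D^{-1}\Theta$ | $-\log\det D$ |
| Score matching | $\Theta^2/2$ | $-\operatorname{tr}\Theta$ |

We call $L$ *Gaussian* if it is a positive multiple of $L_G$ plus terms that do not depend on $\Theta$.

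Say that node $i$ is *connected* if (1.1) has a solution and every solution has a nonzero off-diagonal element in row $i$. The *critical threshold* is

$$\tau_p(\lambda)=\inf\Big\{\max_{j\neq i}|S_{ij}| : S\succ0 \text{ is } p\times p \text{ and node } i \text{ is connected}\Big\}. \tag{2.2}$$

Screening at any larger threshold discards a connected node for some $S$. Let $\tau_p^{\rm cor}(\lambda)$ be the same infimum over correlation matrices. For the graphical lasso, both quantities equal $\lambda$ when $p\ge2$ and $0<\lambda<1$.

For the rest of Sections 2 and 3, $L$ is regular. Let $J_\Theta$ be the derivative of $\phi$ at $\Theta$. It is a linear map on symmetric matrices, with adjoint $J_\Theta^*$. By (A2), $\nabla\psi(\Theta)=-J_\Theta^*(\Theta^{-1})$, so

$$\nabla L(\Theta;S)=J_\Theta^*(S-\Theta^{-1}). \tag{2.3}$$

Differentiating the formula for $\nabla\psi$ gives

$$\psi''(\Theta)[\Delta,\Delta']+\langle\Theta^{-1},\phi''(\Theta)[\Delta,\Delta']\rangle=\langle\Theta^{-1}\Delta'\Theta^{-1},J_\Theta(\Delta)\rangle. \tag{2.4}$$

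Taking $S=0$ in (A1) shows that $\psi$ is convex. Taking $S=sxx^T$ with $s\to\infty$ shows that $x^T\phi(\Theta)x$ is convex for each $x$. That is, $\phi$ is *matrix convex*, and $\phi''(\Theta)[\Delta,\Delta]\succeq0$.

As is usual for proper scoring rules (Gneiting and Raftery 2007), define $F(\Sigma)=\min_\Theta L(\Theta;\Sigma)$ for $\Sigma\succ0$. This function is concave, and $\nabla F(\Sigma)=\phi(\Sigma^{-1})$.

Write $f$ for $\phi$ in dimension one. It is convex, and it is nondecreasing because $F$ is concave. Hence $f(0+)$ is finite. After subtracting $f(0+)\operatorname{tr}S$ from $L$, we may assume that $f(0+)=0$. Set

$$\alpha=f(1),\qquad \beta=f'(1).$$

Convexity gives $\beta\ge\alpha$. Also $\alpha>0$, since otherwise $f$ would vanish on $(0,1]$ and (2.3) would contradict the uniqueness in (A2).

Given a partition of the features into two sets, call a matrix *off-block* if both of its diagonal blocks vanish.

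**Lemma 1.** *If $\Theta$ is block diagonal, then $J_\Theta$ and $J_\Theta^*$ preserve both the block diagonal matrices and the off-block matrices. Furthermore, $J_I$ multiplies diagonal elements by $\beta$ and off-diagonal elements by a number $t$ that does not depend on $p$.*

**Proof:** By (A3), $\phi(\Theta_1\oplus\Theta_2)=\phi(\Theta_1)\oplus\phi(\Theta_2)$, so $J_\Theta$ preserves block diagonal matrices. Let $\Delta$ be off-block and $\Delta'$ block diagonal. Since the left side of (2.4) is symmetric in $\Delta$ and $\Delta'$,

$$\langle\Theta^{-1}\Delta'\Theta^{-1},J_\Theta(\Delta)\rangle=\langle\Theta^{-1}\Delta\Theta^{-1},J_\Theta(\Delta')\rangle=0.$$

Hence $J_\Theta(\Delta)$ is off-block. The two subspaces are orthogonal complements, so $J_\Theta^*$ preserves them too.

In dimension two, the derivative at $\operatorname{diag}(\theta_1,\theta_2)$ therefore multiplies the $i$th diagonal element by $f'(\theta_i)$ and the off-diagonal element by some number $t(\theta_1,\theta_2)$. The last claim follows from (A3), with $t=t(1,1)$. □

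The second part of the next lemma says that $-J_\Theta$ is cross-positive in the sense of Schneider and Vidyasagar (1970).

**Lemma 2.** *For every $\Theta\succ0$:*

*(i) $\phi(\Theta)\succeq0$;*

*(ii) if $Q\succeq0$ and $Qx=0$, then $x^TJ_\Theta(Q)x\le0$ and $x^TJ_\Theta^*(Q)x\le0$.*

**Proof:** The limit of a convex function along a segment from an interior point of its domain to a boundary point does not depend on the interior point (Rockafellar 1970, theorem 7.5). Since $\phi(\epsilon I)=f(\epsilon)I\to0$ as $\epsilon\to0$, it follows that $\phi(\epsilon A^{-1})\to0$ for every $A\succ0$. Concavity of $F$ gives

$$\langle\phi(\Theta)-\phi(\epsilon A^{-1}),\,A-\epsilon\Theta^{-1}\rangle\ge0.$$

In the limit, $\langle\phi(\Theta),A\rangle\ge0$. This proves (i), and shows that $F$ is nondecreasing in the semidefinite order.

For (ii), take $\|x\|=1$ and let $q(\Theta)=x^T\phi(\Theta)x$ and $\Sigma_\epsilon=(Q+\epsilon I)^{-1}$. There is a $c>0$ such that, for all small $\epsilon$,

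$$cI+(\epsilon^{-1}-c)xx^T\preceq\Sigma_\epsilon\preceq\epsilon^{-1}I.$$

By (i), and then by the concavity and monotonicity of $F$,

$$\begin{aligned}0\le(\epsilon^{-1}-c)\,q(Q+\epsilon I)&\le\langle\nabla F(\Sigma_\epsilon),\Sigma_\epsilon-cI\rangle\\&\le F(\epsilon^{-1}I)-F(cI)=p\int_c^{1/\epsilon}f(1/\sigma)\,d\sigma.\end{aligned}$$

The integral is $o(1/\epsilon)$, so $q(Q+\epsilon I)\to0$. The same holds for $yQ$ in place of $Q$, for any $y>0$. By convexity,

$$q(yQ+\epsilon I)\ge q(\Theta)+x^TJ_\Theta(yQ+\epsilon I-\Theta)x.$$

Letting $\epsilon\to0$ and then $y\to\infty$ gives $x^TJ_\Theta(Q)x\le0$. Finally, write $Q=\sum_kz_kz_k^T$ with each $z_k\perp x$. Then $x^TJ_\Theta^*(Q)x=\sum_kz_k^TJ_\Theta(xx^T)z_k\le0$ by what we have just proved. □

We can now recognize a Gaussian loss from the two numbers $t$ and $\alpha$.

**Lemma 3.** *We have $t\ge\beta\ge\alpha$. If $t=\alpha$, then $L$ is Gaussian.*

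**Proof:** Apply Lemma 2(ii) at $\operatorname{diag}(\theta_1,\theta_2)$, with $x=(1,-1)^T$ and $Q$ the matrix of ones. This gives

$$f'(\theta_1)+f'(\theta_2)\le2\,t(\theta_1,\theta_2). \tag{2.5}$$

In particular, $t\ge\beta$.

Suppose that $t=\alpha$. Then $\beta=\alpha$, so convexity gives $f(\theta)=\alpha\theta$ on $(0,1]$. In every dimension, the tangent to $\phi$ at $I$ is $\alpha\Theta$. Hence $\chi(\Theta)=\phi(\Theta)-\alpha\Theta$ is positive semidefinite and matrix convex. The function $F_0(\Sigma)=F(\Sigma)-\alpha\log\det\Sigma$ has gradient $\chi(\Sigma^{-1})$, so it is nondecreasing. It is constant on $\{\sigma I:\sigma\ge1\}$, and therefore on $\{\Sigma\succeq I\}$. Thus $\chi(\Theta)=0$ whenever $\Theta\prec I$.

Now let $\theta>1$ and $|u|<1/4$, and write

$$\begin{pmatrix}\theta&u\\u&1/2\end{pmatrix}=\frac12\begin{pmatrix}1/2&2u\\2u&1/2\end{pmatrix}+\frac12\begin{pmatrix}2\theta-1/2&0\\0&1/2\end{pmatrix}.$$

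The nonnegative convex function $\chi_{22}$ vanishes at both matrices on the right, so it vanishes at the matrix on the left. Since $\chi\succeq0$, so does $\chi_{12}$. Hence $t(\theta,1/2)=\alpha$, and (2.5) gives $f'(\theta)\le\alpha$. By convexity, $f(\theta)=\alpha\theta$ for all $\theta>0$.

It follows that, in every dimension, $F_0$ is constant on all positive multiples of $I$. Being nondecreasing, it is constant everywhere. Therefore $\phi(\Theta)=\alpha\Theta$ and $\nabla\psi(\Theta)=-\alpha\Theta^{-1}$. □

We have not assumed any smoothness that is uniform in $p$. Near the identity, it follows from the other conditions.

**Lemma 4.** *For each $0<\rho<1$ there is a constant $K$, depending only on $\rho$ and $t$, such that in every dimension and whenever $\|\Theta-I\|_F\le\rho$,*

$$\|J_\Theta(\Delta)\|_F\le K\|\Delta\|_F,\qquad \|\phi''(\Theta)[\Delta,\Delta']\|_*\le K\|\Delta\|_F\|\Delta'\|_F.$$

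**Proof:** Let $h(\Theta)$ be the operator norm of $J_\Theta$ with respect to $\|\cdot\|_F$, and let $k=2(1-\rho)^{-2}$. The eigenvalues of $\Theta^{-1}$ lie in $[1/2,(1-\rho)^{-1}]$. Since $\phi''(\Theta)[\Delta,\Delta]\succeq0$ and $\psi$ is convex, (2.4) gives

$$\|\phi''(\Theta)[\Delta,\Delta]\|_*\le2\langle\Theta^{-1},\phi''(\Theta)[\Delta,\Delta]\rangle\le k\,h(\Theta)\|\Delta\|_F^2.$$

By polarization, $\|\phi''(\Theta)[\Delta,\Delta']\|_*\le k\,h(\Theta)\|\Delta\|_F\|\Delta'\|_F$. We also have $h(I)=t$. Hence, for $\|E\|_F\le\rho$ and $0\le u\le1$,

$$h(I+uE)\le t+k\int_0^uh(I+vE)\,dv.$$

Gronwall's inequality gives $h(I+E)\le te^k$, and we can take $K=kte^k$. □

## 3. A LIMIT ON SAFE THRESHOLDS

Our counterexamples have $p=m+N+1$ nodes, with $N\ge m$. They consist of a group $G_1$ of size $m$, a group $G_2$ of size $N$, and the node $p$ that we try to screen. Node $p$ will have a small covariance with each member of $G_2$. We show that for a non-Gaussian loss these covariances accumulate in the gradient at the pairs joining node $p$ to $G_1$.

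Let $v_k$ be the indicator vector of $G_k$, scaled to unit length, and let $V=(v_1,v_2)$. Define the linear map

$$T_\Theta z=J_\Theta(z\vee e_p)\,e_p.$$

On the ball $\|\Theta-I\|_F\le\rho$, Lemma 4 gives

$$\|T_\Theta z\|\le2K\|z\|,\qquad\|(T_\Theta-T_{\Theta'})z\|\le2K\|\Theta-\Theta'\|_F\|z\|. \tag{3.1}$$

For a symmetric $2\times2$ matrix $Y$ with $\|Y\|_F\le\rho$, let $\Theta_Y=I+VYV^T$ and

$$R(Y)=V^T\{\phi(\Theta_Y)-\alpha I-J_I(VYV^T)\}V.$$

The term in braces is $\phi$ minus its tangent at $I$, so $R$ is positive semidefinite and matrix convex. The diagonal elements of $VYV^T$ are at most $1/m$ in absolute value, so Lemma 1 gives

$$R(Y)=V^T\phi(\Theta_Y)V-\alpha I-tY+O(1/m). \tag{3.2}$$

Here and below, the constants in $O(\cdot)$ depend only on $L$ and $\rho$.

The next proof leaves out one feature at a time, a device familiar from high-dimensional regression (e.g., El Karoui et al. 2013).

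**Lemma 5.** *If $\|Y\|_F\le\rho$, then*

$$R(Y)=(V^TT_{\Theta_Y}V-tI)\,Y+O(m^{-1/2}). \tag{3.3}$$

**Proof:** Write $E=VYV^T$ and $\Theta=I+E$. Fix $b\in G_k$, and let $d=|G_k|^{-1/2}$ and $z=Ee_b-E_{bb}e_b$. Then $\|z\|\le d$ and $|E_{bb}|\le d^2$. Let

$$\Theta^b=\Theta-z\vee e_b-E_{bb}e_be_b^T.$$

This matrix is obtained by setting row and column $b$ of $E$ to zero, so $\|\Theta^b-I\|_F\le\rho$. By (A3), $\phi(\Theta^b)e_b=\alpha e_b$. Taylor's theorem and Lemma 4 give, in Euclidean norm,

$$\phi(\Theta)e_b=\alpha e_b+J_{\Theta^b}(z\vee e_b)\,e_b+O(d^2).$$

Let $P$ be the permutation matrix that exchanges $b$ and $p$. This relabeling fixes both $\Theta^b$ and $z$, so the middle term equals $PT_{\Theta^b}z$ by (A3). Coordinate $p$ of $T_{\Theta^b}z$ vanishes, by Lemma 1 applied to $\{p\}$ and its complement. Coordinate $b$ also vanishes, by Lemma 1 applied to $\{b\}$ and its complement. Hence $P$ can be omitted, and (3.1) yields

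$$\phi(\Theta)e_b=\alpha e_b+T_\Theta Ee_b+O(d^2).$$

Multiply by $d$ and sum over $b\in G_k$. Since $|G_k|d^3\le m^{-1/2}$,

$$\phi(\Theta)v_k=\alpha v_k+T_\Theta Ev_k+O(m^{-1/2}).$$

The result follows from (3.2) and $EV=VY$. □

For the likelihood, $v_2^TT_\Theta v_1$ is always zero. For a non-Gaussian loss we now make it nonzero, uniformly in $N$.

**Lemma 6.** *Suppose that $L$ is not Gaussian. There are $c,\eta_0>0$ with the following property. For each $0<\eta\le\eta_0$ there is an $m_0$ such that, for all $N\ge m\ge m_0$, the matrix $\Theta_0=I-\eta\,v_1\vee v_2$ satisfies*

$$|v_2^TT_{\Theta_0}v_1|\ge c\eta.$$

**Proof:** By Lemma 3, we can fix $s$ and $\rho$ with $\alpha/t<s<\rho<1$. Let $k=1/s-1/\rho$. For $\eta\le\min(1/k,\rho/2)$, choose $\omega\in(0,\pi/4]$ with $\sin2\omega=k\eta$. Define

$$w_\pm=(\cos\omega,\pm\sin\omega)^T,\qquad x=(\sin\omega,\cos\omega)^T,$$

$$Y_+=-s\,w_+w_+^T,\qquad Y_-=-\rho\,w_-w_-^T,\qquad Y_0=-\eta\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

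Then $\Theta_{Y_0}=\Theta_0$ and $Y_+=(s/\rho)Y_-+(1-s/\rho)Y_0$. Because $R$ is matrix convex and positive semidefinite,

$$x^TR(Y_+)x\le x^TR(Y_-)x+x^TR(Y_0)x. \tag{3.4}$$

We estimate the three terms.

First, $Y_-x=0$, so (3.3) gives $x^TR(Y_-)x=O(m^{-1/2})$.

Second, $x=k\eta\,w_++x'$ with $x'\perp w_+$, and (3.3) gives $R(Y_+)x'=O(m^{-1/2})$. Using the symmetry of $R(Y_+)$, and then (3.2) and Lemma 2(i),

$$x^TR(Y_+)x=k^2\eta^2\,w_+^TR(Y_+)w_++O(m^{-1/2})\ge k^2\eta^2(ts-\alpha)-O(m^{-1/2}).$$

Third, Lemma 4 gives $R(Y_0)_{11}\le K\eta^2$, while (3.3) gives $R(Y_0)_{22}=-\eta\,v_2^TT_{\Theta_0}v_1+O(m^{-1/2})$. Since $R(Y_0)\succeq0$ and $\sin\omega\le k\eta$,

$$\begin{aligned}x^TR(Y_0)x&\le2\sin^2\!\omega\;R(Y_0)_{11}+2R(Y_0)_{22}\\&\le2Kk^2\eta^4+2\eta\,|v_2^TT_{\Theta_0}v_1|+O(m^{-1/2}).\end{aligned}$$

Substituting in (3.4), we obtain

$$2\eta\,|v_2^TT_{\Theta_0}v_1|\ge k^2\eta^2(ts-\alpha-2K\eta^2)-O(m^{-1/2}).$$

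Choose $\eta_0\le\min(1/k,\rho/2)$ with $2K\eta_0^2\le(ts-\alpha)/3$. Then choose $m_0$ so that the last term is at most $k^2\eta^2(ts-\alpha)/3$. The claim holds with $c=k^2(ts-\alpha)/6$. □

We now fix constants that depend only on the non-Gaussian loss $L$. Let $K$ be the constant of Lemma 4 for $\rho=1/2$. Choose $0<r\le1/2$ so that, in every dimension, $\|\Theta-I\|_F\le r$ implies

$$\langle\Theta^{-1}\Delta\Theta^{-1},J_\Theta(\Delta)\rangle\ge\frac\alpha2\|\Delta\|_F^2\ \text{ for all }\Delta,\qquad J_\Theta^*(I)\succeq\frac\alpha2I. \tag{3.5}$$

To see that this is possible, note that both inequalities hold at $\Theta=I$ with $\alpha$ in place of $\alpha/2$. By Lemma 4, the left side of the first changes by $O(r)\|\Delta\|_F^2$ on the ball. For the second, the nuclear norm bound in Lemma 4 gives, for every unit vector $x$,

$$|x^T(J_\Theta^*-J_I^*)(I)\,x|=|\operatorname{tr}\{(J_\Theta-J_I)(xx^T)\}|\le Kr.$$

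The first inequality in (3.5) also shows that $J_\Theta$ is invertible on the ball.

Fix $\eta=\min(\eta_0,r/4)$. Take $\Theta_0$ and $m_0$ from Lemma 6, and put $\kappa=c\eta$. Then $\|\Theta_0-I\|_F\le r/2$, and the eigenvalues of $\Theta_0^{-1}$ lie in $[8/9,8/7]$.

**Lemma 7.** *There is a $\zeta>0$, depending only on $L$, with the following property. Let $N\ge m\ge m_0$ and $0<\lambda\sqrt m\le\zeta$. Let $S_0\succeq\frac34I$ have no nonzero off-diagonal element in row $p$. Suppose that the objective (1.1) for $S_0$ has a subgradient at $\Theta_0$ of Frobenius norm at most $\zeta$. Then*

$$S=S_0+\frac{3\lambda\sqrt m}{\kappa}\,v_2\vee e_p \tag{3.6}$$

*satisfies $\|S-S_0\|_F\le1/4$, the problem (1.1) for $S$ has a unique solution, and node $p$ is connected.*

**Proof:** We have $\|S-S_0\|_F\le5\zeta/\kappa$, which is at most $1/4$ for small $\zeta$. Hence $S\succeq I/2\succeq\Theta^{-1}/4$ on the ball $\|\Theta-I\|_F\le r$. Since $\phi$ and $\psi$ are convex, (2.4) and (3.5) show that on this ball

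$$L''(\Theta;S)[\Delta,\Delta]\ge\frac14\langle\Theta^{-1}\Delta\Theta^{-1},J_\Theta(\Delta)\rangle\ge\frac\alpha8\|\Delta\|_F^2.$$

By (2.3), the objective for $S$ has a subgradient at $\Theta_0$ of norm at most $\zeta'=\zeta(1+5K/\kappa)$.

Let $d=\min\{r/2,\kappa/(4K)\}$, and take $\zeta$ so small that $\zeta'<\alpha d/16$. On the sphere of radius $d$ about $\Theta_0$, the objective exceeds its value at the center by at least $\alpha d^2/16-\zeta'd>0$. Therefore a global minimizer $\hat\Theta$ lies inside the sphere, and it is unique by the strong convexity there. By (3.1) and Lemma 6,

$$|v_2^TT_{\hat\Theta}v_1|\ge\kappa/2.$$

The Karush–Kuhn–Tucker (KKT) conditions are $J_{\hat\Theta}^*(S-\hat\Theta^{-1})+\lambda\Gamma=0$, where $\Gamma$ is a subgradient of $\|\cdot\|_1$ at $\hat\Theta$. Taking the inner product with $v_1\vee e_p$ and using $|\Gamma_{ij}|\le1$ gives

$$|\langle S-\hat\Theta^{-1},J_{\hat\Theta}(v_1\vee e_p)\rangle|\le2\lambda\sqrt m. \tag{3.7}$$

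Suppose that node $p$ is unconnected. Then $S_0-\hat\Theta^{-1}$ is block diagonal for $\{p\}$ and its complement, while $J_{\hat\Theta}(v_1\vee e_p)$ is off-block by Lemma 1. The left side of (3.7) is therefore

$$\frac{3\lambda\sqrt m}{\kappa}\cdot2\,|v_2^TT_{\hat\Theta}v_1|\ge3\lambda\sqrt m,$$

which is a contradiction. □

This brings us to the main result.

**Theorem 1.** *Let $L$ be a regular loss that is not Gaussian. There are positive constants $C$, $p_0$, and $\lambda_0$, depending only on $L$, such that for all $p\ge p_0$ and $0<\lambda\le\lambda_0$,*

$$\tau_p(\lambda)\le\frac{C\lambda}{\sqrt p},\qquad\tau_p^{\rm cor}(\lambda)\le C\lambda\max\Big(\lambda,\frac1{\sqrt p}\Big).$$

*The second bound holds even if the correlation matrices are required to have all eigenvalues in $[1/2,2]$.*

**Proof:** Fix an integer $m\ge\max\{2,m_0,(2K/\zeta)^2\}$, and let $p_0=2m+2$. The largest off-diagonal element in the last row of (3.6) is

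$$\frac{3\sqrt m}{\kappa}\cdot\frac{\lambda}{\sqrt N}. \tag{3.8}$$

It remains to construct matrices $S_0$ to which Lemma 7 applies with $N$ large.

*Covariance matrices.* Take $N=p-m-1$, so that $N\ge\max(m,p/2)$. Let $\Gamma=(2I_{p-1}-\mathbf 1\mathbf 1^T)\oplus1$. The off-diagonal elements of $\Theta_0$ are nonpositive and vanish in row $p$, so $\Gamma$ is a subgradient of $\|\cdot\|_1$ at $\Theta_0$. Also, $\Gamma\preceq2I$.

Let $M$ solve $J_{\Theta_0}^*(M)=-\Gamma$. By Lemma 1, the off-diagonal elements in row $p$ of $M$ vanish. Suppose that the smallest eigenvalue of $M$ is $-\mu<0$, with unit eigenvector $x$. Lemma 2(ii) and (3.5) give

$$0\ge x^TJ_{\Theta_0}^*(M+\mu I)\,x\ge-2+\mu\alpha/2.$$

Hence $M\succeq-(4/\alpha)I$, whatever the dimension.

Put $S_0=\Theta_0^{-1}+\lambda M$. For $\lambda\le\alpha/32$ we have $S_0\succeq\frac34I$. By (2.3), zero is a subgradient of the objective for $S_0$ at $\Theta_0$. If also $\lambda\le\zeta/\sqrt m$, then Lemma 7 and (3.8) prove the first bound.

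*Correlation matrices.* Take

$$N=\min\Big\{p-m-1,\ \Big\lfloor\frac{\zeta^2}{16m\lambda^2}\Big\rfloor\Big\}.$$

For small $\lambda_0$ we have $N\ge m$ and $\lambda\sqrt m\le\zeta$, and (3.8) is at most $C\lambda\max(\lambda,p^{-1/2})$.

We first work in dimension $p'=m+N+1$. We can write $\Theta_0^{-1}-I=VZV^T$, where $Z$ has operator norm at most $1/7$. Let $B$ be the diagonal part of $VZV^T$. Its elements on $G_k$ are at most $1/(7|G_k|)$ in absolute value, so $\|B\|_F\le m^{-1/2}$. Then $S_0=\Theta_0^{-1}-B$ is a correlation matrix with eigenvalues in $[3/4,5/4]$.

Let $\Gamma$ be the matrix of signs of $\Theta_0$, which has $2mN+p'\le4mN$ nonzero elements. The objective for $S_0$ has the subgradient $-J_{\Theta_0}^*(B)+\lambda\Gamma$ at $\Theta_0$, and its norm is at most

$$Km^{-1/2}+2\lambda\sqrt{mN}\le\zeta.$$

Lemma 7 gives a correlation matrix $S$, with eigenvalues in $[1/2,2]$, whose unique solution $\hat\Theta$ connects node $p'$.

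If $p'<p$, replace $S$ by $S\oplus I_{p-p'}$. For small $\lambda_0$, (A1) and (A2) imply that the one-dimensional problem with unit variance has a solution $\hat\theta$. By (A3), (2.3), and Lemma 1, the matrix $\hat\Theta\oplus\hat\theta I$ satisfies the KKT conditions, with a subgradient $\hat\Gamma$ that vanishes between the blocks. It therefore minimizes both (1.1) and $L+\lambda\langle\hat\Gamma,\cdot\rangle$, with the same minimum value.

It follows that every solution $\Theta$ satisfies $\langle\hat\Gamma,\Theta\rangle=\|\Theta\|_1$, and so vanishes between the blocks. By (A3), its first block is $\hat\Theta$. Thus node $p'$ remains connected, which proves the second bound. □

Letting $p\to\infty$ and $\lambda\to0$ gives a characterization of the graphical lasso.

**Corollary 1.** *A regular loss is Gaussian if and only if there is a $c>0$ such that $\tau_p^{\rm cor}(\lambda)\ge c\lambda$ for all $p\ge2$ and $0<\lambda<1$.*

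In particular, the screening steps of Witten, Friedman, and Simon (2011) are valid for no other regular loss. This remains true if the data are standardized and the threshold is reduced by any fixed factor.

## 4. TWO EXAMPLES

We first show that the rate $\lambda/\sqrt p$ cannot be improved. For $0<\delta<1$, let

$$L_\delta(\Theta;S)=\operatorname{tr}(S\Theta)+\delta\operatorname{tr}\{(S+I)(I+\Theta)^{-1}\}-(1-\delta)\log\det\Theta-\delta\log\det(I+\Theta). \tag{4.1}$$

Up to terms free of $\Theta$, this is $L_G(\Theta;S)-\delta L_G\{(\Theta^{-1}+I)^{-1};S+I\}$. That is, we subtract a fraction of the expected loss for data to which independent standard normal noise has been added.

**Theorem 2.** *The loss $L_\delta$ is regular and not Gaussian. For all $p\ge2$ and $\lambda>0$, it satisfies*

$$\tau_p(\lambda)\ge\frac{\lambda}{1+\delta\sqrt p}.$$

**Proof:** Each term of (4.1) is smooth, convex in $\Theta$, and satisfies (A3). The third term is strictly convex. Writing $U=(I+\Theta)^{-1}$ and using $U(\Theta^{-1}+I)=\Theta^{-1}$, we find

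$$\nabla L_\delta=(S-\Theta^{-1})-\delta\,U(S-\Theta^{-1})U. \tag{4.2}$$

This proves (A2). The loss is not Gaussian because $\phi(\Theta)=\Theta+\delta U$ is not affine.

For $S\succ0$, the objective (1.1) tends to infinity at the boundary of the cone and as $\|\Theta\|_F\to\infty$, so it has a unique minimizer. Let $\Theta=\Theta_1\oplus\theta$ combine the solutions for the first $p-1$ features and for the last one. The KKT conditions hold within both blocks.

Let $z$ be the off-diagonal part of the last column of $S$. By (4.2), the corresponding part of the gradient is

$$z-\frac{\delta}{1+\theta}(I+\Theta_1)^{-1}z.$$

Its largest absolute element is at most $\|z\|_\infty+\delta\|z\|_2\le(1+\delta\sqrt p)\|z\|_\infty$. If this is at most $\lambda$, then $\Theta$ is the solution and node $p$ is unconnected. By symmetry, the same holds for every node. □

Theorems 1 and 2 show that the critical threshold of $L_\delta$ has exact order $\lambda/\sqrt p$ for large $p$ and small $\lambda$. Letting $\delta\to0$ shows that the constant $C$ in Theorem 1 must depend on the loss.

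We next consider neighborhood selection. It does not fit a symmetric matrix, so Theorem 1 does not apply to it. Represent a positive definite correlation matrix as the Gram matrix of unit vectors $x_1,\dots,x_p$. For each $j$, the method minimizes

$$\frac12\Big\|x_j-\sum_{k\ne j}\gamma_kx_k\Big\|^2+\lambda\|\gamma\|_1.$$

Call a node connected if it selects another node or is selected by one. Define $\tau_p^{\rm NS}(\lambda)$ as in (2.2), with the infimum taken over correlation matrices.

**Theorem 3.** *For $p\ge4$ and $0<\lambda\le1/5$,*

$$\frac{4\lambda^2}{1+4\lambda}\le\tau_p^{\rm NS}(\lambda)\le\frac{4\lambda^2}{1-16\lambda^2}.$$

**Proof:** Suppose that $|S_{ij}|\le\tau=4\lambda^2/(1+4\lambda)$ for all $j\ne i$. Since $\tau<\lambda$, node $i$ selects nothing. Fit the regression of $x_j$ with $x_i$ omitted, and let $\gamma$ be the coefficients and $u$ the fitted vector. The KKT conditions give

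$$\lambda\|\gamma\|_1=u^T(x_j-u)\le\|u\|-\|u\|^2\le1/4.$$

Hence $|x_i^T(x_j-u)|\le\tau(1+\|\gamma\|_1)\le\lambda$, and the fit remains optimal when $x_i$ is available. This proves the lower bound.

For the upper bound, let $c=(1-16\lambda^2)^{1/2}\ge3/5$ and $a=2\lambda/c$, and choose $g$ with $a<g<4\lambda$. Take

$$x_1=c\,e_1+4\lambda e_2,\qquad x_2,x_3=a\,e_1\pm\sqrt{1-a^2}\,e_3,$$

$$x_4=-g\,e_1+\frac{gc}{4\lambda}e_2+\Big(1-\frac{g^2}{16\lambda^2}\Big)^{1/2}e_4,$$

and $x_j=e_j$ for $j>4$. These are linearly independent unit vectors. The largest absolute correlation of node 4 with another node is $ga$.

With $x_4$ omitted, the regression of $x_1$ has nonzero coefficients $\gamma_2=\gamma_3=c/(4a)$. Indeed, the residual $(c/2)e_1+4\lambda e_2$ has inner product $\lambda$ with both $x_2$ and $x_3$, and is orthogonal to $x_j$ for $j>4$. Its inner product with $x_4$ is $gc/2>\lambda$. Thus the full regression of $x_1$ must select node 4. Letting $g$ decrease to $a$ gives the upper bound $a^2$. □

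## 5. DISCUSSION

We have shown that, among regular losses, a safe threshold proportional to $\lambda$ in all dimensions singles out the Gaussian likelihood. Every other regular loss gives up a factor of order $\sqrt p$ or more, and some give up no more than this.

The difference matters at the tuning parameter values suggested by statistical theory, even for standardized data. Suppose that the elements of $X$ are independent standard normal variables and that its columns are then scaled so that $S$ has unit diagonal. Let $p\ge n$, $\log^2p=o(n)$, and $\lambda=A\sqrt{(\log p)/n}$ with $A>2$ fixed. Each off-diagonal $S_{ij}$ is distributed as a coordinate of a random unit vector in $\mathbb R^n$, so $P(|S_{ij}|>\lambda)\le2e^{-n\lambda^2/2}$. The graphical lasso check therefore removes every node with probability tending to one.

In contrast, for a non-Gaussian regular loss or for neighborhood selection, any threshold that is safe for all correlation matrices is $O(\lambda^2)=o(n^{-1/2})$. For large $n$, each $|S_{ij}|$ falls below it with probability at most $1/2$, and these events are independent for fixed $i$. The probability that the check removes even one node is then at most $p\,2^{1-p}$. In this regime, a universally safe threshold cannot give the competing methods the speed-up that it gives the graphical lasso.

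Our bounds are worst-case statements about thresholds applied before fitting. They do not exclude rules that use a preliminary fit, check the KKT conditions afterward, or exploit a known bound on the rank of $S$. They also do not cover losses that are nonconvex or not affine in $S$. Finally, Theorem 2 shows that the bound for correlation matrices has the right order when $\lambda\le p^{-1/2}$. For larger $\lambda$, neighborhood selection attains the order $\lambda^2$, but we do not know whether a non-Gaussian regular loss does.
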